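\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\Large\bf Hard edge universality of inverse characteristic polynomials\\
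for a Gaussian nearest-neighbour Dirac operator\\ in three and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In invariant random matrix ensembles, averages of inverse characteristic polynomials at the hard edge are given by Hankel, or Macdonald, functions. We prove that the same functions describe a local operator with a fixed number of components, when only the volume tends to infinity. The operator is chiral and lives on a $d$-dimensional periodic lattice, with $N$ orbitals per site and independent complex Gaussian hopping between nearest neighbours. For $d\ge3$ and $N\ge 2n-1$, the normalized average of $n$ inverse characteristic polynomials converges to the determinant of Macdonald functions known from the chiral unitary ensemble. This includes the scalar hopping model $N=n=1$, and any fixed index produced by extra orbitals at widely separated sites. The scale is set by the infinite-volume chiral condensate of the theory with $n$ bosonic flavours. For $d\le2$ and $N\ge n$ we show that this condensate is infinite. Characteristic polynomials in the numerator are not treated.
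\end{abstract}

\section{Introduction}\label{intro}

Averages of characteristic polynomials of a Dirac operator are partition functions. Each determinant in the numerator represents a fermionic quark, and each one in the denominator a bosonic quark. Suppose that chiral symmetry is spontaneously broken with condensate $\Sigma$, and that the volume $V$ tends to infinity while $mV\Sigma$ is kept fixed for each mass $m$. One then expects only the constant Goldstone mode to survive \cite{LS}, so that the partition function becomes that of a random matrix model \cite{SV}. The use of Random Matrix Theory (RMT) in Quantum Chromodynamics rests on this expectation.

On the RMT side the bosonic quarks are well understood. Fyodorov and Strahov \cite{FS} expressed their partition functions through Cauchy transforms of orthogonal polynomials, and universality in the bulk was proved in \cite{SF}. Akemann and Fyodorov \cite{AF} found that at the hard edge the Cauchy transforms become Hankel functions for a wide class of potentials. A Riemann--Hilbert proof at the origin of the spectrum was given by Vanlessen \cite{Van}. The limit is an integral over the non-compact space $GL(n,\C)/U(n)$, which is the bosonic Goldstone manifold \cite{DV,FSch,SpV,FA}.

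These universality statements concern invariant ensembles, which have no spatial structure. The applications need a different statement, in which the operator is local, the number of its components is fixed, and the volume is the only large parameter. For chiral lattice models the reduction to a sigma model has been carried out by saddle point and gradient expansions \cite{Gade,AS,NN}. Rigorous random matrix limits for band matrices are known when the band width grows with the volume, both for products of characteristic polynomials \cite{Sh} and for eigenvalue statistics \cite{YY,DYYY}. At a fixed number of colours, Salmhofer and Seiler \cite{SS} proved chiral symmetry breaking for fermions at strong coupling.

The work closest to ours is that of Spencer and Zirnbauer \cite{SZ}. They studied the rank one hyperbolic sigma model, which approximates an average of inverse determinants of a band matrix, and proved that its field has bounded moments for $d\ge3$ at sufficiently low temperature. Such bounds show that the symmetry is broken, but they do not determine the partition function. For that one must prove that the volume average of the field lies on a single orbit of the symmetry group, and that this orbit is the one selected by the infinite-volume condensate.

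Our goal is to prove this for the chiral Gaussian hopping model itself, without a sigma model approximation. We take $N$ orbitals per site and $n$ bosonic flavours, with $d\ge3$ and $N\ge 2n-1$, and recover the hard edge Hankel functions of \cite{AF}. No weak disorder condition is needed beyond this inequality. We are not aware of an earlier proof of a random matrix limit for inverse characteristic polynomials at fixed range and fixed number of orbitals. Our results concern inverse powers only, and make no claim about the eigenvalue statistics of the unweighted ensemble.

We start from Fyodorov's representation by positive matrices \cite{Fy,FSch} and, following \cite{SZ}, pass to horospherical coordinates. For $n\ge3$ the integral over the nilpotent coordinates is not Gaussian. We observe that it is the reciprocal of a Bergman kernel, so that a theorem of Berndtsson \cite{Be} makes the effective action convex. The convexity is not uniform, and we compensate by chessboard estimates, as Magazinov and Peled did for scalar random surfaces \cite{MP}. This leads to a law of large numbers in every horospherical frame. A rigidity lemma then turns these scalar statements into the required matrix identity.

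In sect.~\ref{defs} we define the model and state the results. Sect.~\ref{finite} contains the estimates at finite volume. The large-volume limit is taken in sect.~\ref{univ}, and sect.~\ref{con} discusses what remains open.

\section{Definitions}\label{defs}

Let $\Lambda=(\Z/L\Z)^d$ with $L\ge4$ even, and $V=L^d$. We write $\Lambda_+$ and $\Lambda_-$ for the even and odd sites, and $\sigma_z=\pm1$ for $z\in\Lambda_\pm$. The set $\cE$ consists of the $dV$ nearest-neighbour edges $e=(x,y)$, always with $x\in\Lambda_+$ and $y\in\Lambda_-$. Every site carries $N$ orbitals, except for $\nu\ge0$ even sites $x_1,\dots,x_\nu$, which carry $N+1$. If $\nu\ge2$ we require the mutual distances of these sites to tend to infinity with $L$. The numbers $d,N,\nu$ and the number $n\ge1$ of flavours are fixed.

The rows of the matrix $W$ are labelled by the even orbitals and its columns by the odd ones. The blocks $W_{xy}$ with $(x,y)\in\cE$ have independent standard complex Gaussian entries, $\langle|W_{ab}|^2\rangle=1$. All other blocks vanish. The Dirac operator and the bosonic partition function are
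\begin{equation}\label{defZ}
D=\begin{pmatrix}0&W\\-W^\dagger&0\end{pmatrix},\qquad
Z_L^{(\nu)}(m_1,\dots,m_n)=\Big\langle\prod_{j=1}^n\frac1{\det(D+m_j)}\Big\rangle,\qquad \re m_j>0 .
\end{equation}
Note that $\det(D+m)=m^\nu\det(m^2+W^\dagger W)$. Staggered phases can be absorbed into $W$ without changing its law.

For $\nu=0$ and equal masses $m>0$ we write $Z_L(m)$, and define
\begin{equation}\label{defSigma}
\Sigma_L(m)=-\frac{\partial_m\log Z_L(m)}{nV},\qquad
p(m)=\lim_{L\to\infty}\frac{\log Z_L(m)}{nV},\qquad
\Sigma=-\lim_{m\downarrow0}p'(m).
\end{equation}
We check in subsect.~\ref{field} that $p$ exists and is convex. With $p'$ read as the right derivative, the chiral condensate $\Sigma\in[0,\infty]$ is thus well defined. It depends only on $d,N,n$.

\begin{theorem}\label{main}
Let $d\ge3$ and $N\ge2n-1$. Then $0<\Sigma<\infty$, and $\Sigma_L(m_L)\to\Sigma$ for every sequence with $m_L\to0$ and $m_LV\to\infty$. For every $\nu\ge0$, with the extra orbitals placed as above, there are constants $c_L>0$ independent of the masses such that
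\begin{equation}\label{result}
\lim_{L\to\infty}c_L\,Z^{(\nu)}_L\Big(\frac{\mu_1}{V\Sigma},\dots,\frac{\mu_n}{V\Sigma}\Big)
=\frac{\det\big[\mu_j^{k-1}K_{\nu+k-1}(\mu_j)\big]_{j,k=1}^n}{\prod_{i>j}(\mu_i^2-\mu_j^2)},
\end{equation}
locally uniformly for $\re\mu_1,\dots,\re\mu_n>0$. Here $K_\nu$ is the Macdonald function.
\end{theorem}

The right hand side is the bosonic partition function of the chiral unitary ensemble \cite{SpV,FA}. For $n=1$ the theorem holds for every $N\ge1$. Setting $\mu=\mp i\zeta$, it reads, up to a factor independent of $\zeta$,
\begin{equation}
\Big\langle\det\Big(W^\dagger W-\frac{\zeta^2}{V^2\Sigma^2}\Big)^{-1}\Big\rangle\ \sim\
\begin{cases}\ \ \zeta^\nu H^{(1)}_\nu(\zeta),&\im\zeta>0,\\ -\zeta^\nu H^{(2)}_\nu(\zeta),&\im\zeta<0.\end{cases}
\end{equation}
This is the limit of the chiral Cauchy transform found in \cite{AF}. The restriction on the dimension cannot be removed.

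\begin{theorem}\label{low}
Let $d\in\{1,2\}$ and $N\ge n$. Then $\Sigma=\infty$, and $Z_L(\mu'/V)/Z_L(\mu/V)\to0$ whenever $0<\mu<\mu'$.
\end{theorem}

Below, $c$ and $C$ denote positive constants independent of $L$, and estimates are claimed for all sufficiently large $L$.

\section{A convex effective action at finite volume}\label{finite}

\subsection{The matrix field}\label{field}

In this subsection $d$ is arbitrary and $N\ge n$. Let $\cP$ be the cone of positive definite Hermitian $n\times n$ matrices, and let $dQ$ be $(\det Q)^{-n}$ times Lebesgue measure. It is invariant under $Q\mapsto Q^{-1}$ and under $Q\mapsto gQg^\dagger$ for $g\in GL(n,\C)$. The integral $\int(\det Q)^se^{-\tr Q}dQ$ converges for $s>n-1$. The function
\[
r(Q)=\log\tr(Q+Q^{-1})>0
\]
has compact sublevel sets.

We write each inverse determinant in eq.~\eqref{defZ} as a Gaussian integral over complex vectors. At each site we collect the $n$ vectors as the columns of a matrix, called $\phi_x$ on even and $\psi_y$ on odd sites. The disorder enters through $\exp(-2i\im\sum_e\tr\phi_x^\dagger W_{xy}\psi_y)$. Its average is $\exp(-\sum_e\tr A_xB_y)$, where $A_x=\phi_x^\dagger\phi_x$ and $B_y=\psi_y^\dagger\psi_y$. The image of Lebesgue measure on $N\times n$ matrices under $\phi\mapsto A=\phi^\dagger\phi$ is a multiple of $(\det A)^NdA$. We put
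\begin{gather*}
Q_x=A_x,\qquad Q_y=B_y^{-1},\qquad C_e=A_xB_y,\qquad w(C)=(\det C)^{N/(2d)}e^{-\tr C},\\
\bar A=\frac2V\sum_{x\in\Lambda_+}A_x,\qquad \bar B=\frac2V\sum_{y\in\Lambda_-}B_y,\qquad M=\mathrm{diag}(m_1,\dots,m_n).
\end{gather*}
Up to a positive factor independent of the masses we obtain
\begin{equation}\label{boson}
Z_L^{(\nu)}\ \propto\ \int\prod_{i=1}^\nu\det A_{x_i}\ e^{-\frac V2\tr M(\bar A+\bar B)}\prod_{e\in\cE}w(C_e)\prod_{z\in\Lambda}dQ_z .
\end{equation}
The eigenvalues of $C_e$ are positive, and they are unchanged by the global transformations $Q_z\mapsto gQ_zg^\dagger$.

By eq.~\eqref{boson}, $\log Z_L(m)$ is convex and $\Sigma_L(m)$ is positive and decreasing. To see that $p(m)$ exists, let $D'$ be obtained from $D$ by deleting the blocks on a set $F$ of edges. Differentiating along the segment from $D'$ to $D$ bounds $|\log\det(D+m)-\log\det(D'+m)|$ by $\frac2m\sum_{e\in F}\|W_e\|_{\rm tr}$, where $\|\cdot\|_{\rm tr}$ is the trace norm. This bound is independent of $D'$, so the deletion changes $\log Z_L(m)$ by at most $C(m)|F|$. Now cut the torus into cubes of side $R$ and $O(RL^{d-1})$ isolated sites. We find that $V^{-1}\log Z_L(m)$ is within $C(m)(1/R+R/L)$ of a number independent of $L$. Hence it converges.

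For $m>0$ let $\PP_m$ be the probability measure given by eq.~\eqref{boson} with $\nu=0$ and $M=m\one$. It is invariant under global unitary conjugation and under the lattice symmetries, where those exchanging the sublattices also exchange $A$ and $B$. Therefore
\begin{equation}\label{cond}
\E_m\tr A_x=\E_m\tr B_y=n\Sigma_L(m).
\end{equation}

\begin{lemma}\label{wishart}
If $0<m\le1$ and $\Sigma_L(m)\le K$, then $\E_m\,r(Q_z)^2\le C(K)$ for all $z$.
\end{lemma}
\begin{proof}
Let $S=m\one+\sum_{y\sim x}B_y$. Given the odd sites, $\Xi=S^{1/2}A_xS^{1/2}$ has the fixed Wishart law proportional to $(\det\Xi)^Ne^{-\tr\Xi}d\Xi$. Under this law $r(\Xi)$ has all moments. Since $\tr A_x^{-1}\le\tr S\,\tr\Xi^{-1}$, eq.~\eqref{cond} gives the claim on $\Lambda_+$. The odd sites follow by symmetry.
\end{proof}

\subsection{The massless measure}

From here until the end of subsect.~\ref{condensate} we assume $d\ge3$ and $N\ge2n-1$. Fix a site $o\in\Lambda_-$ and set $Q_o=\one$. We denote by $\PP_0$ the normalization of the measure $\prod_ew(C_e)\prod_{z\ne o}dQ_z$, whose finiteness is part of the next lemma. It is invariant under global unitary conjugation.

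Integrals of $GL(n,\C)$-invariant functions do not depend on the choice of $o$. Indeed, integrating over all sites but two leaves an invariant kernel $k(Q,Q')$, and $k(Q,\one)=k(\one,Q^{-1})$. In particular the spectrum of $C_e$ has the same law for all $e$. We define
\begin{equation}
\delta_e=\frac{\det C_e}{(1+\tr C_e)^n}\ \le\ \min\{1,\lambda_{\min}(C_e)\},\qquad \bar\delta=\prod_{e\in\cE}\delta_e^{1/|\cE|}.
\end{equation}

\begin{lemma}\label{chess}
The measure $\PP_0$ is well defined. Let $0<\gamma<1/(2d)$ and $\Theta_e=\delta_e^{-\gamma}e^{\frac12\tr C_e}\ge1$. Then
\[
\E_0\prod_{e\in F}\Theta_e\le C_\gamma^{|F|}\qquad\text{for every }F\subset\cE .
\]
Moreover $\E_0\,\bar\delta^{-q}\le C_q$ for every $q>0$, once $L$ is large enough depending on $q$.
\end{lemma}
\begin{proof}
The function $u(C_e)=w(C_e)\Theta_e$ is bounded. Also $\int u(Q)^d\,dQ<\infty$, because $N/2-d\gamma>n-1$. By symmetry each edge belongs to the same fraction $\vartheta=(V-1)/(dV)$ of all spanning trees $T$. Hence $\prod_{e\in\cE}u(C_e)$ is the geometric mean over $T$ of $\prod_{e\in T}u(C_e)^{1/\vartheta}$. We apply H\"older's inequality and integrate each tree starting from its leaves. As $d\le1/\vartheta\le2d$,
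\[
\int\prod_eu(C_e)\prod_{z\neq o}dQ_z\le\Big(\int u(Q)^{1/\vartheta}dQ\Big)^{V-1}\le C^V .
\]
Since $w\le u$, the normalization of $\PP_0$ is finite. It is at least $c^V$, as one sees by restricting all $Q_z$ to a neighbourhood of $\one$. This proves the case $F=\cE$, and Jensen's inequality gives the bound on $\bar\delta$.

Next consider a reflection of the torus through a pair of opposite hyperplanes of sites. For functions of the spectra of the $C_e$ we may place $o$ in these hyperplanes. Given the matrices there, the two halves are independent mirror copies. So the joint law of the spectra is reflection positive for every such reflection.

The chessboard estimate \cite{FILS} then applies in the following form. Let $f_\square\ge0$ be functions attached to the $V$ unit cubes, mapped to each other by the reflections. For any set $\mathcal C$ of cubes,
\[
\E_0\prod_{\square\in\mathcal C}f_\square\le\Big(\E_0\prod_{\text{all }\square}f_\square\Big)^{|\mathcal C|/V}.
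\]
We take $f_\square=\prod_{e\subset\square}\Theta_e^{2^{1-d}}$, whose product over all cubes is $\prod_{e\in\cE}\Theta_e$. For $\mathcal C$ we take the at most $2^{d-1}|F|$ cubes containing an edge of $F$.
\end{proof}

We can now separate the constant mode in eq.~\eqref{boson}. Write $Q_o=bb^\dagger$, with $b$ lower triangular with positive diagonal, and $Q_z=bQ'_zb^\dagger$. Then
\begin{equation}\label{split}
\prod_ew(C_e)\prod_zdQ_z\ \propto\ dQ_o\,\PP_0(dQ').
\end{equation}
By unitary invariance we may replace $b$ by $g=bk$ and average over $k\in U(n)$. This turns $dQ_o$ into the Haar measure $dg$ of $GL(n,\C)$. The substitution $g\to g\bar A^{-1/2}$ gives the exact formula
\begin{equation}\label{exact}
Z_L^{(\nu)}\ \propto\ \E_0\big[\mathcal R\ \Phi_\nu(VM;X)\big],\qquad
X=\bar A^{1/2}\bar B\bar A^{1/2},\qquad \mathcal R=\prod_{i=1}^\nu\frac{\det A_{x_i}}{\det\bar A},
\end{equation}
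where
\begin{equation}
\Phi_\nu(M;X)=\int dg\,|\det g|^{2\nu}\exp\Big[-\tfrac12\tr M\big(gg^\dagger+(g^\dagger)^{-1}Xg^{-1}\big)\Big].
\end{equation}
The main task will be to prove that $X\to\Sigma^2\one$ in probability.

We first bound $\Phi_\nu$. On each edge $A_x\ge\delta_eB_y^{-1}$, so $\delta_e|u^\dagger v|^2\le(u^\dagger A_xu)(v^\dagger B_yv)$ for all vectors $u,v$. Take square roots, average over $e$, and use the Cauchy--Schwarz and arithmetic-geometric mean inequalities. This gives $\bar\delta\,|u^\dagger v|^2\le(u^\dagger\bar Au)(v^\dagger\bar Bv)$, and hence $X\ge\bar\delta\,\one$. Furthermore $\exp(-\frac c2\bar\delta\tr Q^{-1})\le C\bar\delta^{-n^2}(\det Q)^n$. It follows that
\begin{equation}\label{Phibound}
|\Phi_\nu(M;X)|\le C\,\bar\delta^{-n^2}\qquad\text{if }\re M\ge c\one,
\end{equation}
with $C$ depending on $c$. By dominated convergence $\Phi_\nu$ is continuous in $X\in\cP$.

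\subsection{Convexity and concentration}

Every $Q\in\cP$ has a unique factorization $Q=\ell\,\mathrm{diag}(e^{t^1},\dots,e^{t^n})\,\ell^\dagger$, with $\ell$ lower triangular with unit diagonal. We write $t=H(Q)\in\R^n$. The leading principal minor of order $j$ is $e^{t^1+\dots+t^j}$. For invertible lower triangular $b$ we have
\begin{equation}\label{Hprop}
e^{t^1}=Q_{11},\quad e^{-t^n}=(Q^{-1})_{nn},\quad |t^j|\le r(Q),\quad H(bQb^\dagger)=H(Q)+H(bb^\dagger).
\end{equation}
In these coordinates $dQ\propto\exp[\sum_j(n+1-2j)t^j]\,dt\,d\ell$, with $d\ell$ Lebesgue measure. Put $t_z=H(Q_z)$ and $\eta_e=t_x-t_y$. Then
\begin{equation}\label{action}
\tr C_e=\sum_je^{\eta_e^j}+\sum_{i>j}\big|e^{(t_x^j-t_y^i)/2}(\ell_y^{-1}\ell_x)_{ij}\big|^2,\qquad \det C_e=\prod_je^{\eta^j_e}.
\end{equation}
Consequently
\begin{equation}\label{etabound}
e^{\eta_e^j}\le\tr C_e,\qquad \prod_j\min\{1,e^{\eta^j_e}\}\ge\delta_e .
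\end{equation}
By Lemma~\ref{chess} the $\eta_e^j$ have exponential tails under $\PP_0$, uniformly in $L$.

\begin{lemma}\label{convex}
Under $\PP_0$ the density of $(t_z)_{z\ne o}$ is $\exp[-\sum_{e,j}e^{\eta_e^j}-\Psi(t)]$, with $\Psi$ convex.
\end{lemma}
\begin{proof}
Let $U(t,\ell)$ be the sum over all edges of the terms with $i>j$ in eq.~\eqref{action}. Up to an affine function, $\Psi(t)=-\log\int e^{-U(t,\ell)}d\ell$. The integral is finite for every $t$: keeping only a spanning tree, it becomes Gaussian in the variables $\ell_y^{-1}\ell_x$.

We now let $t$ be complex. Then $U$ is a sum of squared moduli of entire functions of $(t,\ell)$, so it is plurisubharmonic. It depends on $t$ only through $\re t$. Let $\mathcal K_t$ be the Bergman kernel of the entire functions of $\ell$ that are square integrable against $e^{-U(t,\cdot)}$. Berndtsson's theorem \cite[Theorem 1.1]{Be} states that, for any plurisubharmonic $U$, the function $\log\mathcal K_t(\ell,\ell)$ is plurisubharmonic in $(t,\ell)$ or identically $-\infty$.

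Consider the circle action $(\ell_z)_{jk}\mapsto e^{i(j-k)\theta}(\ell_z)_{jk}$, $j>k$. It is conjugation by a diagonal unitary matrix, so it preserves $U$ and $d\ell$. All its weights $j-k$ are positive. The circle average of an entire function $f$ is therefore its value $f(0)$ at the point where all off-diagonal entries vanish. Thus $\int fe^{-U}d\ell=f(0)\int e^{-U}d\ell$ for square integrable $f$, which says that $\mathcal K_t(0,0)=1/\int e^{-U}d\ell$. So $\Psi(\re t)$ is plurisubharmonic, and this means that $\Psi$ is convex.
\end{proof}

For two configurations $t,t'$ with gradients $\eta,\eta'$ we define
\[
\dd(t,t')=\sum_{e,j}\big(e^{\eta_e^j/2}-e^{\eta_e'^j/2}\big)^2 .
\]
By Lemma~\ref{convex}, the density at $(t+t')/2$ is at least $e^{\dd(t,t')/2}$ times the geometric mean of the densities at $t$ and $t'$. As in Maurey's argument \cite{Ma}, the Pr\'ekopa--Leindler inequality gives
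\begin{equation}\label{PL}
\PP_0(\cS)\,\PP_0(\cS')\le\exp\Big[-\inf_{t\in\cS,\,t'\in\cS'}\dd(t,t')\Big]
\end{equation}
for all Borel sets $\cS,\cS'$. We apply this first to averages of local functions.

\begin{lemma}\label{local}
Let $F\subset\cE$, and suppose that
\[
|Y(t)-Y(t')|\le\frac K{|F|}\sum_{e\in F}\sum_j\min\{1,|\eta_e^j-\eta_e'^j|\}.
\]
Then $\PP_0(|Y-\Med Y|\ge a)\le8e^{-c|F|}$ for $a>0$, where $\Med Y$ is a median under $\PP_0$ and $c=c(a,K)>0$.
\end{lemma}
\begin{proof}
We use $\min\{1,|\eta-\eta'|\}\le Ce^{s/2}|e^{\eta/2}-e^{\eta'/2}|+1_{\{\eta<-s\}}$. Let $\cT$ be the event that at most $a|F|/(2K)$ pairs $(e,j)$ with $e\in F$ have $\eta^j_e<-s$. We fix $s$ so large that $\PP_0(\cT)\ge3/4$. For $t\in\cT$ and any $t'$,
\[
|Y(t)-Y(t')|\le a/2+CKe^{s/2}\big(\dd(t,t')/|F|\big)^{1/2}.
\]
Now apply eq.~\eqref{PL} to $\cT\cap\{Y\le\Med Y\}$ and $\{Y\ge\Med Y+a\}$. The lower tail is treated in the same way.
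\end{proof}

The second application concerns long wavelengths. Let $\Delta$ be the graph Laplacian and $(f,v)=\sum_zf_zv_z$. For $f$ of sum zero we put $\|f\|_{-1}^2=(f,(-\Delta)^{-1}f)$.

\begin{lemma}\label{far}
For every $q>0$ there is $\ep>0$ with the following property. If $\sum_zf_z=0$, $\sum_z|f_z|\le2$ and $\|f\|_{-1}^2\le\ep$, then $\E_0\exp\big[q\,|(f,t^j)-\E_0(f,t^j)|\big]\le2$ for each $j$.
\end{lemma}
\begin{proof}
We drop the index $j$ and set $v=t-t'$. Edges with very negative $\eta_e$ contribute little to $\dd$, so we shall bypass them. Fix an integer $h$ with $16d(h+2)^{d+1}<h^{2d}/4$, and put
\[
\square_z=z+\{0,\dots,h-1\}^d,\qquad \square_z^*=z+\{-1,\dots,h\}^d .
\]
Let $\beta_z(t)$ be the $8d$-th largest value of $e^{-\eta_e}$ over the edges of $\square^*_z$. Lemma~\ref{chess} with $\gamma=1/(4d)$ and eq.~\eqref{etabound} give $\PP_0(\beta_z>s)\le Cs^{-2}$. Thus $\E_0\beta_z\le C$.

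Let $\tilde v_z$ be a median of $v$ on $\square_z$, chosen among its values. Consider an edge $(x,y)$, with $\tilde v_x\ge\tilde v_y$ say. The sets $\{v\ge\tilde v_x\}\cap\square_x$ and $\{v\le\tilde v_y\}\cap\square_y$ lie in $\square_x^*$, and each has at least $h^d/2$ sites. Join every site of the first to every site of the second by changing the coordinates in order. An edge lies on at most $(h+2)^{d+1}$ of these paths. Fewer than $16d$ edges of $\square_x^*$ have $e^{-\eta_e}>\beta_x(t)$ or $e^{-\eta'_e}>\beta_x(t')$, so by the choice of $h$ some path avoids all of them. Summing along this path,
\begin{equation}\label{med1}
|\tilde v_x-\tilde v_y|^2\le C\big(\beta_x(t)+\beta_x(t')\big)\sum_{e\subset\square_x^*}\big(e^{\eta_e/2}-e^{\eta'_e/2}\big)^2 .
\end{equation}
For any $s>0$ we also have
\begin{equation}\label{med2}
|v_z-\tilde v_z|\le\sum_{e\subset\square_z}|\eta_e-\eta_e'|
\le\sum_{e\subset\square_z}\Big[2e^{s/2}\big|e^{\eta_e/2}-e^{\eta'_e/2}\big|+(-\eta_e-s)_++(-\eta'_e-s)_+\Big].
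\end{equation}
Let $-\Delta u=f$, so that $(f,\tilde v)=\sum_e(u_x-u_y)(\tilde v_x-\tilde v_y)$. Note that $(f,f)\le4d\|f\|_{-1}^2$. Eqs.~\eqref{med1}, \eqref{med2} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{det}
|(f,v)|\le C\big[T_1(t)+T_1(t')+e^s\ep\big]^{1/2}\,\dd(t,t')^{1/2}+T_2(t)+T_2(t'),
\end{equation}
where
\[
T_1=\sum_e(u_x-u_y)^2\beta_x,\qquad T_2=\sum_z|f_z|\sum_{e\subset\square_z}(-\eta_e-s)_+ .
\]
These satisfy $\E_0T_1\le C\ep$ and $\E_0T_2\le Ce^{-cs}$.

Let $0<a\le1/16$. We choose first $s$ large and then $\ep$ small, so that two things hold. First, $\cT=\{T_1\le\sqrt\ep,\ T_2\le a\}$ has probability at least $1-a$. Second, the right hand side of eq.~\eqref{det} is at most $3a$ whenever $t,t'\in\cT$ and $\dd(t,t')\le1+2\log(1/a)$.

Let $q_-$ and $q_+$ be the quantiles of $(f,t)$ of orders $2a$ and $1-2a$. The events $\cT\cap\{(f,t)\le q_-\}$ and $\cT\cap\{(f,t)\ge q_+\}$ each have probability at least $a$. Eq.~\eqref{PL} therefore forces $q_+-q_-\le3a$. So $(f,t)$ lies within $3a$ of $q_-$ with probability at least $3/4$. Its law is log-concave by Lemma~\ref{convex}. Borell's lemma \cite{Bo} then gives $\PP_0(|(f,t)-q_-|>3a\tau)\le3^{-\tau/2}$ for all $\tau\ge1$. Taking $a$ small in terms of $q$ finishes the proof.
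\end{proof}

\subsection{Moments of the field}

Let $G$ be the Green function of $\Z^d$, with $-\Delta G=\delta_0$ and $G\to0$ at infinity. It exists because $d\ge3$. If $\omega$ is a finitely supported probability measure on $\Z^d$, viewed on the torus, then convergence of Riemann sums in Fourier space gives
\begin{equation}\label{energy}
\lim_{L\to\infty}\|\omega-V^{-1}\|_{-1}^2=\sum_{z,z'}\omega_z\,\omega_{z'}\,G(z-z').
\end{equation}
We write $\bar t=V^{-1}\sum_zt_z$. To control $\bar A$ and $\bar B$ we need exponential moments of $t_z-\bar t$ of an order larger than one.

\begin{lemma}\label{moments}
There is $s_0>1$ such that for every $k$ there are $C$ and $R_0$ with the following property. If the sites $z_1,\dots,z_k$ have mutual distances at least $R_0$, and $-\frac23\le s_{ij}\le s_0$, then
\begin{equation}\label{expmom}
\E_0\exp\Big[\sum_{i,j}\sigma_{z_i}s_{ij}\,(t^j_{z_i}-\bar t^j)\Big]\le C .
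\end{equation}
Moreover $\E_0\,r(Q_z)^2\le C$ for all $z$.
\end{lemma}
\begin{proof}
We first prove eq.~\eqref{expmom} with the mean of the exponent subtracted. Across each edge leaving the origin, $G$ decreases by exactly $1/(2d)$. For a lattice unit vector $\hat e$, the difference $G(z)-G(z+\hat e)$ is harmonic off $\{0,-\hat e\}$ and vanishes at infinity. By the strong maximum principle, the gradient of $G$ on all other edges is bounded by some $\theta_0<1/(2d)$. We choose $s_0>1$ and $p_0>1$ such that
\[
\gamma=p_0\max\{1/(3d),\,s_0\theta_0\}<1/(2d).
\]

For small $a>0$ the function $G_a=(G-a)_+$ has finite support. Since $\min\{G,a\}$ is superharmonic, $\omega=\delta_0+\Delta G_a=-\Delta\min\{G,a\}$ is a finitely supported probability measure. We have $G*\omega=\min\{G,a\}$, so the limit \eqref{energy} is at most $a$. Summation by parts gives
\begin{equation}\label{nearfar}
\sigma_z(t^j_z-\bar t^j)=\sum_e\theta_e\eta_e^j+\sigma_z\big(\omega_{\cdot-z}-V^{-1},t^j\big),\qquad
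\theta_e=\sigma_z\big(G_a(x-z)-G_a(y-z)\big).
\end{equation}
Here $0\le\theta_e\le1/(2d)$ on the edges at $z$, and $|\theta_e|\le\theta_0$ on all others.

We separate the two terms of eq.~\eqref{nearfar} by H\"older's inequality, with exponent $p_0$ on the first and the conjugate exponent $p_0'$ on the second. Fix $a$ so small that Lemma~\ref{far} applies with $q=p_0'kns_0$. This bounds the contribution of the $kn$ centred second terms. For $R_0$ large, the first terms belonging to different $z_i$ involve disjoint sets of edges, of bounded size. Their coefficients $p_0s_{ij}\theta_e$ lie in $[-\gamma,C]$. By eq.~\eqref{etabound} each edge contributes a factor at most $C\Theta_e$, and Lemma~\ref{chess} applies. The means of the first terms are bounded. This proves the centred estimate.

It remains to show that $|\E_0t_z|\le C$. Since $\sum_j\eta^j_e=\log\det C_e$ has the same mean on all edges, $\E_0\sum_jt_z^j$ vanishes on $\Lambda_-$ and equals $\E_0\log\det C_e$ on $\Lambda_+$. So it suffices to bound the mean of $\alpha=t_z^j-t_z^{j+1}$ for $j<n$. This is immediate if $z$ is within a bounded distance of $o$.

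For the other sites, let $\Omega$ be the $2\times2$ Schur complement of the leading block of size $j-1$ in the leading block of size $j+1$ of $Q_z$. Then $e^{\alpha/2}=\Omega_{11}/\sqrt{\det\Omega}$. Conjugate by a Haar distributed element of $U(2)$ acting on the coordinates $j,j+1$. This makes $\Omega_{11}$ uniformly distributed between the eigenvalues of $\Omega$. By unitary invariance, the law of $e^{\alpha/2}$ is thus a mixture of uniform laws on intervals $[1/\rho,\rho]$. The substitution $u\to1/u$ shows that $u^{-2/3}$ and $u^{-4/3}$ have the same integral over such an interval. Hence
\begin{equation}\label{ward}
\E_0\,e^{-\alpha/3}=\E_0\,e^{-2\alpha/3}.
\end{equation}
Recall that $t_o=0$. Jensen's inequality and the centred estimate for the two sites $z,o$ give
\[
e^{-s\E_0\alpha}\le\E_0e^{-s\alpha}\le Ce^{-s\E_0\alpha},\qquad s=\tfrac13,\ \tfrac23 .
\]
Together with eq.~\eqref{ward} this implies $|\E_0\alpha|\le3\log C$. Thus eq.~\eqref{expmom} holds, and $\E_0|t_z|^2\le C$. Finally, every diagonal entry of $Q_z$ has the law of $e^{t^1_z}$, and every diagonal entry of $Q_z^{-1}$ has that of $e^{-t_z^n}$. This bounds $\E_0\,r(Q_z)^2$.
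\end{proof}

We have $(A_x)_{11}=e^{\bar t^1}e^{t_x^1-\bar t^1}$ and $(B_y)_{nn}=e^{-\bar t^n}e^{-(t^n_y-\bar t^n)}$, and $\bar t$ is tight. By the lemma and permutation invariance,
\begin{equation}\label{tight}
\frac2V\sum_{x\in\Lambda_+}(\tr A_x)^{s_0}+\frac2V\sum_{y\in\Lambda_-}(\tr B_y)^{s_0}\quad\text{is tight under }\PP_0 .
\end{equation}
This allows us to compare the massive and massless measures.

\begin{lemma}\label{compare}
Let $1/V\le m\le1$. Then $\E_m\,r(Q_z)^2\le C$. For every event $\cS$ determined by the $\eta_e$ and every $T>0$,
\[
\PP_m(\cS)\le CT^{-2}+C_T\,e^{CmV}\,\PP_0(\cS).
\]
\end{lemma}
\begin{proof}
Let $J(m)$ be the integral of $\exp[-\frac{mV}2\tr(\bar A+\bar B)]$ against the right hand side of eq.~\eqref{split}. It is proportional to $Z_L(m)$ and equals $\E_0\Phi_0(mV\one;X)$. Eq.~\eqref{Phibound} and Lemma~\ref{chess} give $J(m/2)\le C$. Restricting $Q_o$ to a neighbourhood of $\one$ and using \eqref{tight} gives $J(m)\ge ce^{-CmV}$. By convexity,
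\[
\tfrac12nmV\,\Sigma_L(m)\le\log J(m/2)-\log J(m)\le CmV .
\]
Lemma~\ref{wishart} now gives the first claim. By eq.~\eqref{Hprop} the configurations $Q$ and $Q'$ in eq.~\eqref{split} have the same $\eta_e$. Hence $\PP_m(\cS,\,r(Q_o)\le T)\le\mathrm{vol}\{r\le T\}\,\PP_0(\cS)/J(m)$, and the second claim follows.
\end{proof}

\section{Universality}\label{univ}

In this section we show that $X$ converges to a multiple of the identity and deduce the Macdonald functions. We do so first along subsequences. The limit is identified with the condensate afterwards.

\subsection{A law of large numbers}

Let $\varrho$ be a probability measure on $\{\pm1\}\times\cP$ with $\int r\,d\varrho<\infty$. We write $g\varrho$ for its image under $Q\mapsto gQg^\dagger$, and $\Pi(\varrho)$ for the law under $\varrho$ of
\[
(\sigma,u)=\Big(\sigma,\ H(Q)-\int H\,d\varrho\Big)\in\{\pm1\}\times\R^n .
\]
By eq.~\eqref{Hprop}, $\Pi(b\varrho)=\Pi(\varrho)$ for lower triangular $b$. For $\Gamma\subset\Lambda$ let $\varrho_\Gamma$ be the empirical distribution of $(\sigma_z,Q_z)$, $z\in\Gamma$. Then $\Pi(\varrho_\Gamma)$ is the empirical distribution of $(\sigma_z,t_z-\bar t_\Gamma)$, where $\bar t_\Gamma$ is the average of $t$ over $\Gamma$.

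By Lemma~\ref{moments} the measures $\E_0\Pi(\varrho_\Lambda)$ are tight. We fix an arbitrary subsequence of the $L$ along which they converge, and call the limit $\pi$. Subscripts $\pm$ on a measure denote conditioning on $\sigma=\pm1$. Fatou's lemma and eq.~\eqref{expmom} give
\begin{equation}
a_+=\int e^{u^1}d\pi_+<\infty,\qquad a_-=\int e^{-u^n}d\pi_-<\infty .
\end{equation}

\begin{proposition}\label{lln}
Along this subsequence the following statements hold.

(a) $\Pi(\varrho_\Lambda)\to\pi$ in $\PP_0$-probability.

(b) If $1/V\le m_L\to0$, there are cubes $\Gamma_L$ of even side such that $\Pi(\varrho_{\Gamma_L})\to\pi$ in $\PP_{m_L}$-probability.
\end{proposition}
\begin{proof}
Let $\varphi$ be bounded and Lipschitz, and put $Y_\Gamma=|\Gamma|^{-1}\sum_{z\in\Gamma}\varphi(\sigma_z,t_z-\bar t)$. We claim that for every $\ep>0$,
\begin{equation}\label{claim}
\E_0|Y_\Gamma-\E_0Y_\Gamma|\le\ep\quad\text{for all }\Gamma,\text{ once }|\Gamma|\text{ and }L\text{ are large}.
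\end{equation}
Let $\hat t_z$ be the average of $t$ over $z+\{0,\dots,R'-1\}^d$. For the uniform measure on this cube, the limit \eqref{energy} tends to zero as $R'\to\infty$. By Lemma~\ref{far} we may therefore fix $R'$ so large that replacing $\bar t$ by $\hat t_z-\E_0(\hat t_z-\bar t)$ in each term changes $Y_\Gamma$ by at most $\ep/4$ in $L^1$. The new function is bounded. It satisfies the hypothesis of Lemma~\ref{local} with $K=K(R',\varphi)$, where $F$ consists of the edges of these cubes and $|F|\ge|\Gamma|$. This proves \eqref{claim}. The choice $\Gamma=\Lambda$ gives (a).

Now let $\Gamma$ range over the even translates of $\{0,\dots,R-1\}^d$, with $R$ even and large. The measure $\PP_0$ is not translation invariant, but under $\PP_{1/V}$ all the $Y_\Gamma$ have the same law. By \eqref{claim} and Lemma~\ref{compare} there is a constant $C_1$ with
\[
\PP_{1/V}\big(|Y_\Gamma-\E_0Y_\Gamma|>C_1\ep\big)\le\tfrac13 .
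\]
So the numbers $\E_0Y_\Gamma$ differ from each other by at most $2C_1\ep$. Their average is $\E_0Y_\Lambda$. Hence $\max_\Gamma\E_0|Y_\Gamma-\E_0Y_\Lambda|\to0$, as first $L$ and then $R$ tend to infinity.

Second moments are bounded, so by truncation this extends to $\varphi=u^j$. In that case $Y_\Gamma=\bar t^j_\Gamma-\bar t^j$ and $Y_\Lambda=0$. We may thus replace $\bar t$ by $\bar t_\Gamma$ in the definition of $Y_\Gamma$. With $\dist$ the bounded Lipschitz distance, we obtain
\begin{equation}\label{blocks}
\lim_{R\to\infty}\limsup_L\ \max_\Gamma\ \E_0\dist\big(\Pi(\varrho_\Gamma),\pi\big)=0 .
\end{equation}

For fixed $R$, let $Y$ be the average of $\dist(\Pi(\varrho_\Gamma),\pi)$ over the translates. It is bounded and satisfies the hypothesis of Lemma~\ref{local} with $F=\cE$. A fixed deviation from $\Med Y$ thus has $\PP_0$-probability at most $8e^{-cV}$. Since $m_L\to0$, Lemma~\ref{compare} shows that its $\PP_{m_L}$-probability tends to zero as well. Therefore $\E_{m_L}Y-\E_0Y\to0$. By translation invariance, $\E_{m_L}Y=\E_{m_L}\dist(\Pi(\varrho_\Gamma),\pi)$ for each $\Gamma$. Letting $R$ grow sufficiently slowly with $L$, eq.~\eqref{blocks} gives (b).
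\end{proof}

\subsection{The order parameter}

Proposition~\ref{lln} controls only $n$ of the $n^2$ coordinates of $Q$. The next lemma shows that having this control in every frame determines the product of the two matrix averages.

\begin{lemma}\label{rigid}
Suppose that $\int r\,d\varrho<\infty$ and $\Pi(g\varrho)=\pi$ for all $g\in GL(n,\C)$. Then the matrices $\cA=\int Q\,d\varrho_+$ and $\cB=\int Q^{-1}d\varrho_-$ are finite, and so are the numbers $\kappa_j=\int e^{u^{j+1}-u^j}d\pi$. Moreover
\begin{equation}\label{AB}
\cA\,\cB=\Sigma_\pi^2\,\one,\qquad \Sigma_\pi=\Big(a_+a_-\prod_{j=1}^{n-1}\kappa_j\Big)^{1/2}\in(0,\infty).
\end{equation}
\end{lemma}
\begin{proof}
Put $\bar H(g)=\int H(gQg^\dagger)\,d\varrho$, a continuous function of $g$. The hypothesis and eq.~\eqref{Hprop} give
\begin{equation}\label{corner}
(g\cA g^\dagger)_{11}=a_+e^{\bar H^1(g)},\qquad \big((g^\dagger)^{-1}\cB g^{-1}\big)_{nn}=a_-e^{-\bar H^n(g)} .
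\end{equation}
In particular $\cA$ and $\cB$ are finite. Let $\chi(g)=H(g\cA g^\dagger)-\bar H(g)$, so that $\chi^1=\log a_+$. We show by induction on $j$ that $\chi^{j+1}-\chi^j=\log\kappa_j$ for all $g$.

For $\zeta\in\C$ let $g_\zeta$ be obtained from $g$ by adding $\zeta$ times row $j+1$ to row $j$. Given $Q\in\cP$, let $\Omega$ be the $2\times2$ Schur complement of $gQg^\dagger$ used in the proof of Lemma~\ref{moments}. The leading minors of $g_\zeta Qg_\zeta^\dagger$ of orders $j-1$ and $j+1$ do not depend on $\zeta$, and
\[
e^{H^j(g_\zeta Qg_\zeta^\dagger)}=\Omega_{11}+\zeta\Omega_{21}+\bar\zeta\Omega_{12}+|\zeta|^2\Omega_{22}.
\]
Differentiating the logarithm we find
\begin{equation}\label{levi}
\partial_\zeta\partial_{\bar\zeta}\sum_{i\le j}H^i(g_\zeta Qg_\zeta^\dagger)
=\det\Omega\ e^{-2H^j(g_\zeta Qg_\zeta^\dagger)}
=e^{(H^{j+1}-H^j)(g_\zeta Qg_\zeta^\dagger)} .
\end{equation}
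By the induction hypothesis $\sum_{i\le j}\chi^i(g_\zeta)$ is constant. We integrate it against $\partial_\zeta\partial_{\bar\zeta}\varphi$, where $\varphi\ge0$ is a smooth function of compact support, and use eq.~\eqref{levi} for $\cA$ and for each $Q$. The exchanges with $d\varrho$ are allowed by $\int r\,d\varrho<\infty$ before integrating by parts, and by positivity afterwards. Using $\Pi(g_\zeta\varrho)=\pi$ we obtain
\[
\int\varphi(\zeta)\,e^{(H^{j+1}-H^j)(g_\zeta\cA g_\zeta^\dagger)}\,d^2\zeta
=\kappa_j\int\varphi(\zeta)\,e^{(\bar H^{j+1}-\bar H^j)(g_\zeta)}\,d^2\zeta .
\]
Hence $\kappa_j<\infty$. Concentrating $\varphi$ at $\zeta=0$ completes the induction.

We now know that $a_-e^{\chi^n}=\Sigma_\pi^2$. The second identity in eq.~\eqref{corner} becomes $v^\dagger\cB v=\Sigma_\pi^2\,v^\dagger\cA^{-1}v$, where $v$ is the last column of $g^{-1}$. As $v\neq0$ is arbitrary, eq.~\eqref{AB} follows.
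\end{proof}

\begin{proposition}\label{order}
The number $\Sigma_\pi$ is finite and positive. Along the subsequence, $X\to\Sigma_\pi^2\one$ in $\PP_0$-probability, and $\liminf\Sigma_L(m_L)\ge\Sigma_\pi$ whenever $1/V\le m_L\to0$.
\end{proposition}
\begin{proof}
Let $\varrho_L$ stand either for $\varrho_\Lambda$ under $\PP_0$ or for $\varrho_{\Gamma_L}$ under $\PP_{m_L}$. By Lemmas~\ref{moments} and~\ref{compare}, $\int r^2d\varrho_L$ has bounded mean, so these random measures are tight. From any subsequence we can extract a further one along which $\varrho_L$ and $\int r^2d\varrho_L$ converge jointly in law. In the first case we include the quantity \eqref{tight}. By Skorokhod's theorem we may assume that the convergence is almost sure.

Call the limiting measure $\varrho$. As $|H^j|\le r$, we have $\Pi(\varrho_L)\to\Pi(\varrho)$. Proposition~\ref{lln} gives $\Pi(\varrho)=\pi$ almost surely. The law of $\varrho$ is unitarily invariant. So almost surely $\Pi(k\varrho)=\pi$ for a countable dense set of $k\in U(n)$, and then for all $k$ by continuity. Every $g$ has the form $bk$ with $b$ lower triangular. Hence Lemma~\ref{rigid} applies to $\varrho$ almost surely.

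In the first case \eqref{tight} provides uniform integrability, so that $\bar A\to\cA$ and $\bar B\to\cB$. Thus $X\to\Sigma_\pi^2\one$. In the second case, eq.~\eqref{cond} and Fatou's lemma give
\[
\liminf 2n\Sigma_L(m_L)\ge\E\tr(\cA+\Sigma_\pi^2\cA^{-1})\ge2n\Sigma_\pi .
\]
Since $\Sigma_\pi$ depends only on $\pi$, both conclusions hold along the original subsequence.
\end{proof}

\subsection{The hard edge}\label{hard}

We now take the limit in eq.~\eqref{exact}. The average of $t$ over $\Lambda_+$ is $\bar t+(2|\cE|)^{-1}\sum_e\eta_e$. Concavity of $\log\det$ therefore gives
\[
\mathcal R\le\bar\delta^{-\nu/2}\exp\Big[\sum_{i=1}^\nu\sum_{j=1}^n(t^j_{x_i}-\bar t^j)\Big].
\]
The exponential is bounded in $L^{s_0}(\PP_0)$ by Lemma~\ref{moments}, because the $x_i$ are far apart. All negative moments of $\bar\delta$ are bounded by Lemma~\ref{chess}. Let $\mu=\mathrm{diag}(\mu_1,\dots,\mu_n)$. By eq.~\eqref{Phibound}, both $\mathcal R$ and $\mathcal R\,\Phi_\nu(\mu/\Sigma_\pi;X)$ are bounded in $L^s$ for some $s>1$, locally uniformly in $\mu$. Also $\E_0\mathcal R\ge c$, since $r(A_{x_i})$ and $\tr\bar A$ are tight. Proposition~\ref{order} now yields
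\begin{equation}\label{limit}
\frac{\E_0[\mathcal R\,\Phi_\nu(\mu/\Sigma_\pi;X)]}{\E_0\mathcal R}\ \longrightarrow\ \Phi_\nu(\mu/\Sigma_\pi;\Sigma_\pi^2\one)=\Sigma_\pi^{n\nu}\,\mathcal Z_\nu(\mu),
\end{equation}
where
\begin{equation}\label{coset}
\mathcal Z_\nu(\mu)=\int_\cP dQ\,(\det Q)^\nu\,e^{-\frac12\tr\mu(Q+Q^{-1})}.
\end{equation}
The convergence is locally uniform by Vitali's theorem.

The integral \eqref{coset} is known \cite{DV,FSch,SpV}, and we recall its evaluation. For real $\mu_j>0$, substitute $Q\to Q^{-1}$ and then $Q\to\mu^{1/2}Q\mu^{1/2}$. The integrand becomes $\det(\mu Q)^{-\nu}\exp[-\frac12\tr(\mu^2Q+Q^{-1})]$. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} and Andr\'eief's identity give, up to a positive constant,
\[
\mathcal Z_\nu(\mu)\ \propto\ \frac{1}{\prod_{i>j}(\mu_i^2-\mu_j^2)}\,
\det\Big[\mu_j^{-\nu}\int_0^\infty dq\ q^{-\nu-k}\,e^{-\frac12(\mu_j^2q+1/q)}\Big]_{j,k=1}^n .
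\]
The entries equal $2\mu_j^{k-1}K_{\nu+k-1}(\mu_j)$, and the identity extends analytically to $\re\mu_j>0$. This proves eq.~\eqref{result} along the subsequence, with $\Sigma_\pi$ in place of $\Sigma$.

\subsection{The chiral condensate}\label{condensate}

Let $m_L\to0$ and $m_LV\to\infty$. We differentiate eq.~\eqref{limit} at $\nu=0$ and $\mu=s\one$. Since $\Sigma_L$ is decreasing, for every $s>0$ we have along the subsequence
\[
\limsup\Sigma_L(m_L)\le\lim\Sigma_L\Big(\frac s{V\Sigma_\pi}\Big)=-\frac{\Sigma_\pi}n\,\partial_s\log\mathcal Z_0(s\one).
\]
The function $\log\mathcal Z_0(s\one)$ is convex. Its ratio to $s$ tends to $-n$ as $s\to\infty$, because the minimum of $\tr(Q+Q^{-1})$ is $2n$. So the right hand side tends to $\Sigma_\pi$. Together with Proposition~\ref{order} this shows that $\Sigma_L(m_L)\to\Sigma_\pi$ for every such sequence $m_L$.

On the other hand, convexity gives $\Sigma_L(m)\to-p'(m)$ at each point where $p$ is differentiable. If $m_L\to0$ sufficiently slowly through such points, then $\Sigma_L(m_L)\to\Sigma$. Hence $\Sigma_\pi=\Sigma$ for every subsequential limit $\pi$. In particular $0<\Sigma<\infty$. Every subsequence of the $L$ contains one of the kind we fixed, so eq.~\eqref{limit} and $\Sigma_L(m_L)\to\Sigma$ hold along the full sequence. This completes the proof of Theorem~\ref{main}. \qed

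\subsection{One and two dimensions}

Theorem~\ref{low} follows from an argument of Mermin--Wagner type for the dilations. Let $d\le2$ and $N\ge n$, and suppose that $\Sigma<\infty$. For fixed $m\in(0,1]$ and large $L$, convexity gives $\Sigma_L(m)\le K$ with $K=\Sigma+1$. Write $Q_z=e^{\tau_z}\hat Q_z$ with $\det\hat Q_z=1$. By Lemma~\ref{wishart}, $\E_m\tau_z^2\le C(K)$.

Let $e^{-S}$ be the density of $\PP_m$ with respect to $\prod_zdQ_z$, and let $\partial_f=\sum_zf_z\,\partial/\partial\tau_z$. The identity $\E_m\,\partial S/\partial\tau_x=0$ reads
\[
2d\,\E_m\tr C_e+nm\Sigma_L(m)=nN .
\]
Let $f$ be a real normalized eigenvector of $-\Delta$ with eigenvalue $\lambda$. Integration by parts gives
\[
\E_m\big[(f,\tau)\,\partial_fS\big]=1,\qquad
\E_m(\partial_fS)^2=\E_m\partial_f^2S=\lambda\,\E_m\tr C_e+nm\Sigma_L(m)\le n(N\lambda+mK).
\]
Hence $\E_m(f,\tau)^2\ge[n(N\lambda+mK)]^{-1}$. Summing over an eigenbasis and letting $L\to\infty$ we find
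\[
C(K)\ge\frac1n\int_{[-\pi,\pi]^d}\frac{d^dk}{(2\pi)^d}\,\frac1{N|k|^2+mK}.
\]
For $d\le2$ the integral diverges as $m\to0$. This is a contradiction, so $\Sigma=\infty$.

Finally, for every fixed $m>0$ and large $L$, monotonicity of $\Sigma_L$ gives
\[
\log Z_L(\mu'/V)-\log Z_L(\mu/V)\le-n(\mu'-\mu)\,\Sigma_L(m).
\]
Letting $L\to\infty$ and then $m\to0$ proves the second assertion. \qed

\section{Discussion}\label{con}

For the Gaussian nearest-neighbour model with $d\ge3$ and $N\ge2n-1$, the partition function of $n$ bosonic quarks reduces to the integral \eqref{coset} over the constant Goldstone mode. Apart from the normalization, all other modes enter only through the condensate. The Hankel functions that arise in \cite{AF} as singular solutions of a differential equation thus also describe an operator with a fixed number of entries in each row.

Since the convergence is locally uniform, eq.~\eqref{result} may be differentiated in the masses. This gives correlations of resolvents in the ensemble weighted by the inverse determinants. For example, let $n=1$, $d\ge3$ and $\mu>0$, and let $\xi_k$ be the singular values of $W$ multiplied by $V\Sigma$. With the weight $\det(D+\mu/(V\Sigma))^{-1}$, the mean of $\sum_k2\mu/(\mu^2+\xi_k^2)$ tends to $K_{\nu-1}(\mu)/K_\nu(\mu)$.

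The condition $N\ge2n-1$ enters only through the spanning tree bound in Lemma~\ref{chess}. We expect that $N\ge n$ is enough, but have not proved it. The Gaussian distribution is used for eq.~\eqref{boson}, and the nearest-neighbour structure for reflection positivity. Lemma~\ref{convex} relies on the entries being complex, so the two other chiral classes need a further idea.

The main open problem is to admit characteristic polynomials in the numerator. Ratios would generate the eigenvalue correlations of the unweighted ensemble. They bring in anticommuting fields, and our argument needs the positivity of the measure in eq.~\eqref{boson}. It would also be interesting to find what replaces eq.~\eqref{result} in two dimensions, where Theorem~\ref{low} excludes the scale $1/V$.

\end{document}
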